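# Stopping at the Solution with and without a Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** The targeted stochastic Polyak method (TAPS) of Gower, Defazio and Rabbat minimizes an average of $n$ losses on $\mathbb R^d$ using the optimal value and one auxiliary scalar per data point. Unlike SGD, it comes to rest exactly at the solution. We ask how many variables a method needs in order to do this. We answer the question for nonlinear, time-independent methods that read at most $b$ losses per step, under a mild regularity assumption. If the optimal value is known, the minimum is exactly $d+\lceil n/b\rceil-1$, so TAPS is optimal up to one variable. If it is unknown, the minimum is $nd$ for $b=1$, but falls to $\Theta(d+n\sqrt d/b)$ as soon as $b\ge2$. For $b=2$ it is asymptotically $\sqrt{2d}$ variables per data point. Linear convergence with Lipschitz updates needs exactly $\lceil nd/b\rceil$ variables, whether or not the optimal value is known. All upper bounds are attained by first-order methods that converge from every initial state.

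## 1 Introduction

We study the finite-sum problem
$$
w^*=\operatorname*{argmin}_{w\in\mathbb R^d} f(w),\qquad f(w):=\frac1n\sum_{i=1}^n f_i(w), \tag{1}
$$
and call $\tau:=f(w^*)$ the *target*.

SGD with a constant stepsize does not stay at $w^*$, because the individual gradients $\nabla f_i(w^*)$ need not vanish. Methods such as SAGA [DBL14] remove this defect by storing $d$ numbers for every data point.

Gower, Defazio and Rabbat [GDR21] found a much smaller remedy when $\tau$ is known. Their method TAPS introduces scalars $\alpha_1,\dots,\alpha_n$. At each step it samples one of the equations
$$
f_i(w)=\alpha_i\quad(i=1,\dots,n),\qquad \frac1n\sum_{i=1}^n\alpha_i=\tau, \tag{2}
$$
and takes a relaxed projection onto its linearization. They remark that TAPS *stops at the solution*. Indeed, the only state that no sample moves is $w=w^*$, $\alpha_i=f_i(w^*)$. They then introduce MOTAPS, which uses one more variable in place of the known target, and whose constant-stepsize guarantees have an additive error.

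Stopping at the solution, and nowhere else, is a useful property. A method that has it needs no reset when a data point is replaced or its memory is corrupted. If its current answer is wrong, then some sample makes it move.

TAPS obtains this property with one number per data point, and SAGA with $d$. This leads to our question.

> *How many variables does an incremental method need in order to stop at the solution, and how many of them does the target save?*

### 1.1 Contributions

The table gives the smallest number of real variables, including the iterate, for methods that read at most $b<n$ losses per step. Section 2 gives the definitions and the regularity assumption. The last column concerns methods with Lipschitz updates.

| | Stop at the solution | Converge linearly |
|---|---|---|
| Target known | $d+\lceil n/b\rceil-1$ | $\lceil nd/b\rceil$ |
| No target, $b=1$ | $nd$ | $nd$ |
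| No target, $b\ge2$ | $\Theta(d+n\sqrt d/b)$ | $\lceil nd/b\rceil$ |

The constants in $\Theta$ are absolute. The lower bounds allow any oracle for the sampled losses, including Hessians and proximal maps.

**The value of the target.** With one sample per step, knowing the single number $\tau$ lowers the minimum from $nd$ to $d+n-1$. Thus TAPS has exactly one variable more than necessary. Without the target, no rule for moving an estimate of $\tau$ can replace a gradient table.

**A square root law.** Our main result is that, without a target, reading two losses per step changes the order of the answer. For $b=2$ the minimum $m$ satisfies
$$
n\big(\sqrt{2d}-(8d)^{1/4}\big)\;\le\; m\;\le\;\big(n+\sqrt{2d}+1\big)\big(\sqrt{2d}+1\big).
$$
Hence $m\sim n\sqrt{2d}$ when $d\to\infty$ and $n/\sqrt d\to\infty$. The upper bound comes from a new method that tracks inner products, much as TAPS tracks losses (Theorem 4.3). The lower bound is Theorem 5.4.

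**The cost of linear convergence.** The target saves nothing if we require a linear rate from every initial state (Theorem 5.5). The number of variables times the batch size must then be at least $nd$.

### 1.2 Related Work

Stochastic Polyak stepsizes were developed in [BZK20, Loi+21]. Without interpolation, exact convergence has been obtained through decreasing stepsizes [OLL22], or from knowledge of every $f_i(w^*)$ [GGS23, Gow+25]. The FUVAL method of [GGS23] estimates these values with $n$ auxiliary scalars. Its constant-stepsize guarantee again has an additive error. These works do not give lower bounds on the number of auxiliary variables.

The closest results concern *minimal lifting* in operator splitting. Ryu [Ryu20] introduced fixed point encodings, and our Definition 2.2 is a sampled version of that notion. Malitsky and Tam [MT23] proved that a splitting of $n$ monotone operators, built from linear operations and one call to each resolvent, needs $n-1$ copies of the space. Forward evaluations were added in [MBG24]. Those methods visit all $n$ operators in each iteration, so their bounds and ours do not imply one another. They also exclude function values and inner products, which are the source of both savings in our table.

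Without a target, the smallest earlier method that we know to stop at the solution is Finito [DCD14] applied to batches, which has $d\lceil n/b\rceil$ variables. The count $nd/b$ also appears in gradient coding, where Ye and Abbe [YA18] proved it optimal for recovering a sum from *linear* messages. We use a code of their kind in Section 4.2. Theorem 5.5 extends that count to nonlinear, linearly convergent methods that know $\tau$. Theorem 4.3 shows that the count fails if we only require stopping.

We borrow three ideas from other areas. For $b=1$, the mixing argument of Lemma 2.5 and the resulting bound $nd$ are the classical dimension argument for message spaces in economics [MR74, Hur77]. Certifying a vector equation through a squared norm goes back to Behrend [Beh46], and was brought to multiparty protocols in [CFL83]. Conditioning on a random set of coordinates to remove dependence is the pinning technique of [Mon08, RT12]. We apply it to dimensions of manifolds in place of entropies.

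## 2 Methods That Stop at the Solution

Fix integers $n>b\ge1$ and $d\ge1$, and constants $L\ge1$ and $\sigma>0$, all known to the method. A *problem* is a list $f_1,\dots,f_n$ of $1$-strongly convex, $L$-smooth functions with $\|\nabla f_i(0)\|\le\sigma$. It follows that
$$
\|w^*\|\le\sigma,\qquad \|\nabla f_i(w^*)\|\le(1+L)\sigma. \tag{3}
$$
We write $[n]=\{1,\dots,n\}$, and use a bar for an average over $[n]$. The letter $C$ denotes positive constants that may change between occurrences. Unless stated otherwise, they depend only on $n,d,b,L,\sigma$.

### 2.1 The fixed point viewpoint

**Definition 2.1 (Method).** A method with $m$ variables has a closed state space $\mathcal Z\subseteq\mathbb R^m$, a Lipschitz readout $\pi:\mathcal Z\to\mathbb R^d$, and a finite list of batches $B_k\subseteq[n]$ with $|B_k|\le b$. These do not depend on the problem, and batches may be empty or repeated. The method iterates
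$$
z^{t+1}=T_{k_t}(z^t),\qquad w^t=\pi(z^t),
$$
where the $k_t$ are i.i.d. and every $k$ has positive probability. The map $T_k:\mathcal Z\to\mathcal Z$ may depend on the problem only through the functions $(f_i)_{i\in B_k}$. In a *targeted* method it may also depend on $\tau$.

**Definition 2.2 (Stopping).** A *rest state* is a common fixed point of all the $T_k$. Let $\mathcal Z^*$ be the set of rest states. The method *stops at the solution* if, for every problem, $\mathcal Z^*$ is nonempty and $\pi(z)=w^*$ for all $z\in\mathcal Z^*$.

It *converges linearly* if, in addition, there are $C$ and $\lambda<1$ such that for every problem, every $z^0\in\mathcal Z$ and every $t$,
$$
\mathbb E\operatorname{dist}(z^t,\mathcal Z^*)^2\le C\lambda^t\operatorname{dist}(z^0,\mathcal Z^*)^2 .
$$

TAPS is a targeted method with $m=d+n$ and batches $\{1\},\dots,\{n\},\emptyset$. Its rest states are the solutions of (2), so it stops at the solution. So does SAGA, with $m=(n+1)d$, when its average is computed from its table.

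**Remark 2.3 (Scope).** Definition 2.2 requires the whole state to be able to rest, and every rest state to be correct. It excludes methods that run a clock forever. It also excludes methods that rely on a data-dependent invariant set up at initialization, such as the running average in $k$-SVRG [RS18] or in SAGA with a scalar table for linear models. Such methods can use less memory, and our lower bounds do not apply to them.

### 2.2 The certificate viewpoint

A rest state is a certificate of optimality that can be checked one batch at a time. To bound its size we only need the *test problems*
$$
f_i(w)=\tfrac12\|w\|^2-\langle c_i,w\rangle+r_i,\qquad \theta_i:=(c_i,r_i)\in\mathbb R^{d+1},\quad \|c_i\|<\sigma.
$$
For these,
$$
w^*=\bar c,\qquad \tau(\theta)=\bar r-\tfrac12\|\bar c\|^2 . \tag{4}
$$
Some regularity is necessary, since the digits of one real number can encode a whole table.

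**Assumption 2.4 (Regularity).** There are a nonempty open set $\Omega$ of test problems and a $C^1$ map $\zeta:\Omega\to\mathbb R^m$ such that $\zeta(\theta)$ is a rest state for $\theta$.

This holds automatically for a method that stops at the solution if, on test problems, its updates are semialgebraic in $(z,\theta)$. That covers updates built from arithmetic, roots, comparisons and clipping. Indeed, a semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on an open set is $C^1$ on a dense open subset [Dri98, Chapters 6 and 7].

**Lemma 2.5 (Mixing).** Consider a method that stops at the solution, a state $z$, and a test problem $\theta'$. Suppose that for every $B\subseteq[n]$ with $|B|\le b$ there is a test problem that agrees with $\theta'$ on $B$ and has $z$ as a rest state. If the method is targeted, suppose also that these problems have the same target as $\theta'$. Then $\bar c'=\pi(z)$.

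*Proof.* The map $T_k$ for $\theta'$ equals the map $T_k$ for the problem supplied for $B_k$, so it fixes $z$. Thus $z$ is a rest state for $\theta'$. ∎

## 3 Targeted Steps

We first remove one variable from TAPS. Partition $[n]$ into $N=\lceil n/b\rceil$ batches and put $F_k=\frac Nn\sum_{i\in B_k}f_i$, so that $f$ is the average of the $F_k$. Write the tracked losses as $\tau+\beta_k$ with $\sum_k\beta_k=0$. The last equation in (2) then holds automatically, and the state $(w,\beta)$ has dimension $d+N-1$.

> **Algorithm 1: Reduced TAPS**
>
> At each iteration:
> 1. Sample $k\in[N]$ uniformly.
> 2. Set $\eta=\dfrac{(F_k(w)-\tau-\beta_k)_+}{\|\nabla F_k(w)\|^2+1}$.
> 3. Update $w\leftarrow w-\eta\nabla F_k(w)$ and $\beta\leftarrow\beta+\eta\,(e_k-\tfrac1N\mathbf 1)$.

We take the positive part as in [GGS23]. Algorithm 1 is then an instance of Polyak's random method for convex inequalities [Pol01], and its analysis is standard.

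**Theorem 3.1.** Algorithm 1 has $d+\lceil n/b\rceil-1$ variables, stops at the solution, and satisfies Assumption 2.4. Its rest state $z^*$ is unique, and $\mathbb E\|z^t-z^*\|^2\le C/t$, where $C$ may also depend on $\|z^0-z^*\|$.

This proof, and all others omitted from the main text, are in Appendix B.

## 4 Steps without a Target

### 4.1 A lifted equation

Both methods of this section solve an equation in a larger space. For a suitable $P$ and $\psi$, it is the fixed point equation of Finito.

**Lemma 4.1 (Lifting).** Let $P\in\mathbb R^{d\times M}$ satisfy $PP^\top=I$. Let $\psi:\mathbb R^d\to\mathbb R^M$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$ and $P\psi=\nabla f$. Put $\gamma=\Lambda^{-2}$ and
$$
H(u):=u-P^\top Pu+\gamma\psi(Pu),\qquad u^*:=P^\top w^*-\gamma\psi(w^*).
$$
Then $Pu^*=w^*$, $H(u^*)=0$, and
$$
\langle H(u),u-u^*\rangle\ge\frac\gamma2\|u-u^*\|^2,\qquad \|H(u)\|^2\le2\|u-u^*\|^2. \tag{5}
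$$

*Proof.* The two identities follow from $P\psi(w^*)=0$. Write $u-u^*=P^\top x+y$ with $Py=0$, and let $\Delta=\psi(w^*+x)-\psi(w^*)$. Then $H(u)=y+\gamma\Delta$ and $\|\gamma\Delta\|^2\le\gamma\|x\|^2$, which gives the second inequality. Strong convexity gives $\langle P\Delta,x\rangle\ge\|x\|^2$. Hence
$$
\langle H(u),u-u^*\rangle\ge\|y\|^2+\gamma\|x\|^2+\langle\gamma\Delta,y\rangle\ge\tfrac12\|y\|^2+\tfrac\gamma2\|x\|^2 .
$$
Since $\gamma\le1$, the first inequality follows. ∎

### 4.2 Coded gradient tables

Write out the list $1,\dots,n$ a total of $d$ times. Cut it into $m=\lceil nd/b\rceil$ consecutive pieces $B_1,\dots,B_m$ of length at most $b$. Since $b<n$, every index lies in exactly $d$ pieces.

Orthonormalize the rows of a $d\times m$ Vandermonde matrix with distinct nodes. This gives a matrix $P$ with $PP^\top=I$, any $d$ of whose columns $P_k$ are independent. For each $i$, let $(y_{k,i})_{k:\,i\in B_k}$ be the basis dual to $(P_k)_{k:\,i\in B_k}$, and define
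$$
\psi_k(w)=\frac1n\sum_{i\in B_k}\langle y_{k,i},\nabla f_i(w)\rangle .
$$
Then $P\psi=\nabla f$, and Lemma 4.1 applies with a $\Lambda$ that depends only on $n,d,b,L$. The coordinate $H_k$ depends only on the losses in $B_k$.

> **Algorithm 2: Coded table**
>
> The readout is $w=Pu$. At each iteration:
> 1. Sample $k\in[m]$ uniformly.
> 2. Update $u_k\leftarrow u_k-\frac\gamma4H_k(u)$.

**Theorem 4.2.** Algorithm 2 has $\lceil nd/b\rceil$ variables and Lipschitz updates, satisfies Assumption 2.4, and converges linearly.

*Proof.* By (5), the next state $u^+$ satisfies
$$
\mathbb E\|u^+-u^*\|^2=\|u-u^*\|^2-\frac{\gamma}{2m}\langle H(u),u-u^*\rangle+\frac{\gamma^2}{16m}\|H(u)\|^2\le\Big(1-\frac{\gamma^2}{8m}\Big)\|u-u^*\|^2 .
$$
Thus $u^*$ is the unique rest state. On test problems it is linear in $\theta$. ∎

### 4.3 Tables of inner products

TAPS is small because one scalar equation, $f(w)=\tau$, forces the $d$ equations $\nabla f(w)=0$. The equation $\|H(u)\|^2=0$ has the same effect, and its target is known to be zero. Its left side is a sum over *pairs* of data points, an expansion also used in stochastic Hamiltonian methods [Loi+20]. When $b\ge2$ we can therefore track its terms as TAPS tracks losses.

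Tracking all pairs would be too expensive, so we form groups. Let
$$
s=\lceil\sqrt{2d}\,\rceil,\qquad G=\Big\lceil\frac{n}{s\lfloor b/2\rfloor}\Big\rceil .
$$
Split the data into $G$ groups. Each group consists of $s$ blocks of at most $\lfloor b/2\rfloor$ points, and blocks may be empty. For $u=(u_1,\dots,u_G)\in(\mathbb R^d)^G$, apply Lemma 4.1 with
$$
Pu=\frac1{\sqrt G}\sum_gu_g,\qquad \psi_g(w)=\frac{\sqrt G}{n}\sum_{i\text{ in group }g}\nabla f_i(w),\qquad\Lambda=L\sqrt G .
$$
For a block $a$ in group $g$, define
$$
\varphi_a(u)=u_g-\frac{Pu}{\sqrt G}+\frac{\gamma s\sqrt G}{n}\sum_{i\in a}\nabla f_i(Pu).
$$
Then $H_g=\frac1s\sum_{a\in g}\varphi_a$.

We keep one scalar $\alpha_{aa'}=\alpha_{a'a}$ for each pair of blocks in the same group, including $a=a'$. It tracks $Q_{aa'}(u):=\langle\varphi_a(u),\varphi_{a'}(u)\rangle$. Put
$$
\ell(\alpha):=\frac1{s^2}\sum_g\sum_{a,a'\in g}\alpha_{aa'},\qquad\text{so that}\qquad \ell(Q(u))=\|H(u)\|^2. \tag{6}
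$$
Each group costs $d+s(s+1)/2$ variables. The cost per block is $d/s+(s+1)/2$, which explains the choice of $s$.

By (3), $u^*$ lies in the ball $\mathcal U$ of radius $3\sigma$ about the origin. Let $D$ bound every $\|\varphi_a\|$ on $\mathcal U$, uniformly over problems. The state space consists of the pairs $(u,\alpha)$ with $u\in\mathcal U$ and all $|\alpha_{aa'}|\le D^2$.

> **Algorithm 3: Inner product table**
>
> The input is a constant $\kappa>0$, and the readout is $w=Pu$. At each iteration:
> 1. Sample a group $g$ uniformly, then blocks $a,a'\in g$ uniformly and independently.
> 2. Set $\eta=\kappa\,\ell(\alpha)_+$.
> 3. Update $\alpha_{aa'}\leftarrow\langle\varphi_a(u),\varphi_{a'}(u)\rangle$.
> 4. Update $u_g\leftarrow u_g-\eta\,\varphi_a(u)$, and project $u$ onto $\mathcal U$.

**Theorem 4.3.** Let $b\ge2$, and let $\kappa$ be sufficiently small in terms of $n,d,b,L,\sigma$. Then Algorithm 3 stops at the solution and satisfies Assumption 2.4. Its number of variables is
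$$
m\le\Big(\frac n{\lfloor b/2\rfloor}+\sqrt{2d}+1\Big)\big(\sqrt{2d}+1\big).
$$
Its rest state $z^*$ is unique, and $\mathbb E\|z^t-z^*\|^2\le C/t$ from every initial state.

The purpose of Algorithms 2 and 3 is to attain the lower bounds below. We have not optimized the constants in their rates.

## 5 Lower Bound Theory

### 5.1 General tools

We regard a vector in $(\mathbb R^q)^n$ as having $n$ components, one for each data point, and write $x_S=(x_i)_{i\in S}$. The first lemma describes the level sets of a smooth map at a well-chosen point.

**Lemma 5.1 (Level sets).** Let $\Phi$ be a $C^1$ map from a nonempty open subset of $(\mathbb R^q)^n$ to a Euclidean space. There is a point $x^\circ$ with the following properties. For $S\subseteq[n]$ and $i\in[n]$, define
$$
A_S=\{x:\Phi(x)=\Phi(x^\circ),\ x_S=x_S^\circ\},\qquad V_S=\{v\in\ker D\Phi(x^\circ):v_S=0\},
$$
$$
X_i(S)=q-\dim\{v_i:v\in V_{S\setminus\{i\}}\}.
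$$

(a) Near $x^\circ$, the set $A_S$ is a $C^1$ manifold whose tangent space at $x^\circ$ is $V_S$.

(b) If $i\notin S$ and $X_i(S)=0$, then $\{x_i:x\in A_S\}$ contains a neighborhood of $x_i^\circ$.

(c) Suppose $S\subseteq S'\subseteq[n]\setminus\{i\}$ and $X_i(S)=X_i(S')$. Then for every $x\in A_S$ close enough to $x^\circ$, there is $y\in A_{S'}$ with $y_i=x_i$.

The integer $X_i(S)$ counts the directions of component $i$ that are fixed once $\Phi$ and the other components in $S$ are fixed. It is nonnegative and nondecreasing in $S$.

The second lemma counts linear constraints that involve few data points.

**Lemma 5.2 (Covering).** Let $\mathcal N$ be a subspace of $(\mathbb R^q)^n$. Let $W$ be the span of the vectors in $\mathcal N$ with at most $b$ nonzero components, and let $W_i=\{\nu_i:\nu\in W\}$.

(a) We have $\sum_i\dim W_i\le b\dim W$.

(b) If $v\perp W_i$, $i\in B$ and $|B|\le b$, then there is $u\in\mathcal N^\perp$ with $u_i=v$ and $u_{B\setminus\{i\}}=0$.

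### 5.2 Stopping with a target

**Theorem 5.3.** A method that stops at the solution and satisfies Assumption 2.4, whether targeted or not, has
$$
m\ge d+\lceil n/b\rceil-1 .
$$

*Proof.* Apply Lemma 5.1 to $\Phi=(\zeta,\tau)$ with $q=d+1$, and call the resulting point $\theta^\circ$. Apply Lemma 5.2 to $\mathcal N=V_\emptyset^\perp$, which has dimension at most $m+1$.

We claim that $W_i\ne\{0\}$ for every $i$. Otherwise Lemma 5.2(b) gives $X_i(B\setminus\{i\})=0$ for every $B\ni i$ with $|B|\le b$. Form $\theta'$ from $\theta^\circ$ by changing $c_i$ slightly and adjusting $r_i$ so that the target (4) is unchanged. By Lemma 5.1(b), on each such $B$ the problem $\theta'$ agrees with a point of $A_\emptyset$. On sets that omit $i$ it agrees with $\theta^\circ$. Lemma 2.5 then gives $\bar c'=\pi(\zeta(\theta^\circ))=\bar c^\circ$, a contradiction.

On $A_\emptyset$, both $\bar c=\pi(\zeta(\theta))$ and $\tau$ are constant. By (4), so is $\bar\theta$. Thus $\mathcal N$ contains the space $\mathcal E=\{(y,\dots,y):y\in\mathbb R^{d+1}\}$.

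Put $j=\dim(W\cap\mathcal E)$ and $j'=\max\{j,1\}$. Every $W_i$ has dimension at least $j'$. Lemma 5.2(a) and $n>b$ give $\dim W\ge nj'/b\ge n/b+j'-1$. Therefore
$$
m+1\ge\dim(W+\mathcal E)=\dim W+d+1-j\ge\frac nb+d .
$$
The result follows because $m$ is an integer. ∎

### 5.3 Stopping without a target

**Theorem 5.4 (Square root law).** Consider a method without a target that stops at the solution and satisfies Assumption 2.4.

(a) If $b=1$, then $m\ge nd$.

(b) For every $b$, we have $m\ge\max\big\{d,\ \frac{n\sqrt d}{12\,b}\big\}$.

(c) If $b=2$, then $m\ge n\big(\sqrt{2d}-(8d)^{1/4}\big)$.

Parts (b) and (c) need more than a linearization of the conditions for a rest state. In Algorithm 3, the decisive condition $\|H(u)\|^2=0$ has zero derivative wherever it holds.

The proof instead looks at the family of problems that share one rest state. If $m$ is small, then fixing a random subset of the losses leaves a large set $I$ of losses that can be mixed without any batch noticing. The rest state must then spend $d$ variables on each member of $I$. We find such a set of size at least a constant times $n^2/(b^2m)$, and the inequality $m\ge d|I|$ gives the square root.

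### 5.4 Linear convergence

Write $T_k^\theta$ for the update on the test problem $\theta$. We say that the updates are *Lipschitz near* $\theta^\circ\in\Omega$ if there is $K$ such that
$$
\|T_k^\theta(z)-T_k^{\theta'}(z')\|\le K\big(\|z-z'\|+|\tau(\theta)-\tau(\theta')|\big) \tag{7}
$$
whenever $z,z'$ are near $\zeta(\theta^\circ)$, and $\theta,\theta'$ are near $\theta^\circ$ and agree on $B_k$.

**Theorem 5.5.** Consider a method, targeted or not, that satisfies Assumption 2.4 and has Lipschitz updates near some $\theta^\circ\in\Omega$. If it converges linearly, then $m\ge\lceil nd/b\rceil$.

Theorems 5.3–5.5, together with Theorems 3.1, 4.2 and 4.3, establish the table in Section 1.1. We finish by applying them to the methods of [GDR21].

**Corollary 5.6 (TAPS and MOTAPS).** Suppose that $(n-1)(d-1)>2$.

(a) TAPS does not converge linearly, in the sense of Definition 2.2, for any constant stepsize.

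(b) No method with $b=1$, no target, and the $d+n+1$ variables of MOTAPS can both stop at the solution and satisfy Assumption 2.4.

*Proof.* The hypothesis says that $d+n+1<nd$. On test problems, the updates and the rest state of TAPS are smooth, so Theorem 5.5 gives (a). Theorem 5.4(a) gives (b). ∎

In [GDR21, Section 5.3], a linear rate for TAPS is derived from strong star-convexity of an auxiliary function. Part (a) shows that this hypothesis cannot hold with one constant for all problems and initial states.

# Appendix

Appendix A contains a recursion used for the upper bounds and proves the two general tools. Appendix B proves the remaining theorems in the order in which they were stated.

## A Auxiliary Lemmas

**Lemma A.1.** Suppose that $\Psi\ge0$ and that, along the iterates,
$$
\mathbb E[\Psi(z^{t+1})\mid z^t]\le\Psi(z^t)-\Psi(z^t)^2/C .
$$
Then $\mathbb E\Psi(z^t)\le C/t$. If $z^0$ is a rest state, then $\Psi(z^0)=0$.

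*Proof.* By Jensen's inequality, $a_t=\mathbb E\Psi(z^t)$ satisfies $a_{t+1}\le a_t-a_t^2/C$. Hence $1/a_{t+1}\ge1/a_t+1/C$ as long as $a_{t+1}>0$, and the rate follows. For a rest state, use $z^1=z^0$ in the hypothesis. ∎

### A.1 Proof of Lemma 5.1

Let $R_S(x)$ be the rank of the derivative of $x\mapsto(\Phi(x),x_S)$. Choose $x^\circ$ to maximize the bounded integer $\sum_SR_S(x)$. Each $R_S$ is lower semicontinuous, so all of them are constant near $x^\circ$. The constant rank theorem gives (a).

For $i\notin S$, the map $x\mapsto x_i$ on $A_S$ has rank $R_{S\cup\{i\}}-R_S=q-X_i(S)$ at all points near $x^\circ$. If $X_i(S)=0$ it is a submersion into $\mathbb R^q$, which proves (b).

For (c), the constant rank theorem gives a neighborhood of $x^\circ$ in $A_S$ whose image under $x\mapsto x_i$ is an embedded manifold $Y$ of dimension $q-X_i(S)$. Near $x^\circ$, the same map sends $A_{S'}\subseteq A_S$ into $Y$ with rank $q-X_i(S')=\dim Y$. It is therefore a submersion into $Y$, and its image contains a neighborhood of $x_i^\circ$ in $Y$. For $x\in A_S$ close to $x^\circ$, the point $x_i$ lies in that neighborhood. ∎

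### A.2 Proof of Lemma 5.2

Choose a basis of $W$ whose members have at most $b$ nonzero components. For each $i$, at least $\dim W_i$ of them have a nonzero $i$th component. Summing over $i$ gives (a).

For (b), consider the subspace $\{u_B:u\in\mathcal N^\perp\}$ of $(\mathbb R^q)^B$. Its orthogonal complement consists of the vectors of $\mathcal N$ supported on $B$, and these lie in $W$. The vector with $v$ in component $i$ and zeros elsewhere is orthogonal to all of them. It therefore belongs to the subspace. ∎

## B Missing Proofs

### B.1 Proof of Theorem 3.1

Let $\rho_k(z)=F_k(w)-\tau-\beta_k$, and let $z^*=(w^*,\beta^*)$ with $\beta_k^*=F_k(w^*)-\tau$. Every $\rho_k$ vanishes at $z^*$, so $z^*$ is a rest state. On test problems it is polynomial in $\theta$, so Assumption 2.4 holds.

The function $\rho_k$ is convex. Its gradient within the state space is $(\nabla F_k(w),\frac1N\mathbf 1-e_k)$, whose squared norm is at most $\|\nabla F_k(w)\|^2+1$. The update is $z^+=z-\eta\nabla\rho_k(z)$, and convexity gives $\langle\nabla\rho_k(z),z-z^*\rangle\ge\rho_k(z)$. Hence
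$$
\|z^+-z^*\|^2\le\|z-z^*\|^2-\frac{(\rho_k(z))_+^2}{\|\nabla F_k(w)\|^2+1}. \tag{8}
$$
The iterates therefore stay in the ball of radius $\|z^0-z^*\|$ about $z^*$. On this ball the $\rho_k$ and $\nabla F_k$ are bounded by $C$.

Put $R=\sum_k(\rho_k)_+$. We have
$$
\sum_k\rho_k=N(f(w)-\tau)\ge\frac N2\|w-w^*\|^2 .
$$
Since $N\ge2$, this gives $\|w-w^*\|^2\le R$ and $\sum_k|\rho_k|\le2R$. Also $\beta_k-\beta_k^*=F_k(w)-F_k(w^*)-\rho_k$. It follows that
$$
\|z-z^*\|^2\le C(R+R^2)\le CR .
$$
Averaging (8) over $k$ gives an expected decrease of at least $R^2/C$, and hence of at least $\|z-z^*\|^4/C$. Lemma A.1 with $\Psi(z)=\|z-z^*\|^2$ proves the rate and the uniqueness of the rest state. ∎

### B.2 Proof of Theorem 4.3

Each step reads two blocks, and so at most $b$ losses. The number of variables is
$$
m=Gs\Big(\frac ds+\frac{s+1}2\Big).
$$
The stated bound follows from $Gs\le n/\lfloor b/2\rfloor+s$ and $\sqrt{2d}\le s\le\sqrt{2d}+1$.

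By (6), the stepsize vanishes at $z^*=(u^*,Q(u^*))$, so this is a rest state. On test problems it is polynomial in $\theta$, so Assumption 2.4 holds.

For a state $(u,\alpha)$, put
$$
x=\|u-u^*\|,\qquad y=\|\alpha-Q(u)\|,\qquad\Psi=x^2+y^2 .
$$
Let $x',y',\Psi'$ be their values after one step. The map $Q$ is $C$-Lipschitz on $\mathcal U$, and (6) gives
$$
\big|\,\ell(\alpha)-\|H(u)\|^2\big|\le Cy. \tag{9}
$$
Until $\kappa$ is fixed below, the constants $C$ do not depend on it.

The expected direction of the update of $u$ is $-H(u)/G$. Projection onto $\mathcal U$ does not increase the distance to $u^*$. Using both inequalities in (5), we obtain
$$
\mathbb E\,x'^2\le x^2-\frac{2\eta}G\langle H(u),u-u^*\rangle+D^2\eta^2\le x^2-\frac{\gamma}{2G}\,\eta\|H(u)\|^2+D^2\eta^2 .
$$
Since $\eta\,\ell(\alpha)=\eta^2/\kappa$, inequality (9) gives $\eta\|H(u)\|^2\ge\eta^2/\kappa-C\eta y$.

Step 3 sets one entry of $\alpha-Q(u)$ to zero, and each entry is chosen with probability at least $\omega:=1/(Gs^2)$. Step 4 moves $u$ by at most $D\eta$, so it changes $Q(u)$ by at most $C\eta$. Thus
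$$
\mathbb E\,y'^2\le(1-\omega)y^2+C\eta y+C\eta^2 .
$$
Add the two estimates, and use Young's inequality to bound the terms in $\eta y$ by $\frac\omega2y^2+C\eta^2$. This gives
$$
\mathbb E\Psi'\le\Psi-\Big(\frac{\gamma}{2G\kappa}-C\Big)\eta^2-\frac\omega2y^2. \tag{10}
$$
Fix $\kappa$ so that the bracket is at least $1$.

By (5) and (9),
$$
\frac{\gamma^2}4x^2\le\|H(u)\|^2\le\frac\eta\kappa+Cy .
$$
Since $y$ is bounded on the state space, it follows that $\Psi\le C(\eta+y)$. Then (10) yields $\mathbb E\Psi'\le\Psi-\Psi^2/C$. Finally, $\|z-z^*\|^2\le C\Psi$ because $Q$ is Lipschitz. Lemma A.1 proves the rate and the uniqueness of the rest state. ∎

### B.3 Proof of Theorem 5.4

Fix the offsets $r_i$ at those of some point of $\Omega$. Then $\zeta$ is a $C^1$ function of $c$ on a nonempty open subset of $(\mathbb R^d)^n$. Apply Lemma 5.1 to this function with $q=d$, and call the resulting point $c^\circ$.

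For $i\notin S$ we have
$$
X_i(S)=d-\dim V_S+\dim V_{S\cup\{i\}}. \tag{11}
$$
These terms telescope, so every ordering of $[n]$ satisfies
$$
\sum_{i=1}^nX_i(\{j:j\text{ precedes }i\})=nd-\dim V_\emptyset\le m. \tag{12}
$$

**Step 1. Separated sets.** Call $I\subseteq[n]$ *separated* if the following holds. For every $i\in I$ and every $B\ni i$ with $|B|\le b$, there are sets $S\subseteq S'\subseteq[n]\setminus\{i\}$ such that
$$
S\cap I=\emptyset,\qquad B\setminus\{i\}\subseteq S',\qquad X_i(S)=X_i(S'). \tag{13}
$$
The sets $S$ and $S'$ may depend on both $i$ and $B$.

We claim that $V_{[n]\setminus I}=\{0\}$ for every separated $I$. Suppose not. By Lemma 5.1(a), the set $A_{[n]\setminus I}$ then contains points $c\ne c^\circ$ arbitrarily close to $c^\circ$. Take one close enough for all of the finitely many instances of Lemma 5.1(c). Choose $i\in I$ with $c_i\ne c_i^\circ$. Let $c'$ be obtained from $c^\circ$ by replacing only its $i$th component with $c_i$.

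Let $|B|\le b$. If $i\notin B$, then $c'$ agrees with $c^\circ$ on $B$. If $i\in B$, take $S,S'$ from (13). Since $S\cap I=\emptyset$, we have $c\in A_S$. Lemma 5.1(c) gives $y\in A_{S'}$ with $y_i=c_i$, and this $y$ agrees with $c'$ on $B$.

In both cases, $c'$ agrees on $B$ with a problem that has the rest state $\zeta(c^\circ)$. Lemma 2.5 gives $\bar c'=\bar c^\circ$. This is false, because $c'$ and $c^\circ$ differ in exactly one component. The claim follows.

Consequently, if a separated set $I$ is placed last in (12), each of its members contributes $d$. In particular,
$$
m\ge d|I|. \tag{14}
$$
When $b=1$, the whole set $[n]$ is separated, with $S=S'=\emptyset$. This proves part (a).

**Step 2. Random sets.** Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Put
$$
S_p=\{j:U_j<p\},\qquad \xi(p)=\sum_{i=1}^n\mathbb E\,X_i(S_p).
$$
The function $\xi$ is a polynomial that is nonnegative and nondecreasing on $[0,1]$. The variable $X_i(S_p)$ does not depend on $U_i$. Conditioning on $U_i$ therefore gives
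$$
\mathbb E\sum_{i\in S_p}X_i(S_{U_i})=\int_0^p\xi(t)\,dt. \tag{15}
$$
Apply (12) with the indices ordered by their labels $U_i$. Together with (15), this shows that $\int_0^1\xi\le m$. By monotonicity,
$$
\xi(1-\varepsilon)\le m/\varepsilon\qquad(0<\varepsilon<1). \tag{16}
$$

**Step 3. Proof of part (b).** Theorem 5.3 gives $m\ge d$ and $bm\ge n$. Set
$$
\varepsilon=\frac1{4b},\qquad J=\Big\lceil\frac{16bm}n\Big\rceil\le\frac{17bm}n,\qquad\delta=\frac\varepsilon J .
$$
Divide $[1-2\varepsilon,1-\varepsilon]$ into $J$ intervals of length $\delta$. By (16), one of them, say $[p,p+\delta]$, satisfies
$$
\xi(p+\delta)-\xi(p)\le\frac{4bm}J\le\frac n4 .
$$
Let $E_i$ be the event that $X_i(S_{p+\delta})>X_i(S_p)$. It is independent of $U_i$. Since the $X_i$ are monotone and integer valued, $\sum_i\mathbb P(E_i)\le n/4$. Define
$$
I_0=S_{p+\delta}\setminus S_p,\qquad I=\{i\in I_0:\ \mathbb P(E_i\mid I_0)\le\tfrac12\}.
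$$
The set $I$ is determined by $I_0$. We have $\mathbb E|I_0|=\delta n$, and Markov's inequality gives
$$
\mathbb E|I_0\setminus I|\le2\sum_i\mathbb P(i\in I_0\text{ and }E_i)=2\delta\sum_i\mathbb P(E_i)\le\frac{\delta n}2 .
$$
We may therefore fix a value of $I_0$, of positive probability, for which
$$
|I|\ge\frac{\delta n}2=\frac n{8bJ}\ge\frac{n^2}{136\,b^2m}.
$$

We check that this $I$ is separated. Let $i\in I$, and let $B\ni i$ have size at most $b$. Conditionally on $I_0$, each index outside $I_0$ lies in $S_p$ with probability $p/(1-\delta)\ge1-\frac1{2b}$. The set $B\setminus I_0$ has at most $b-1$ members, so a union bound gives
$$
\mathbb P(B\setminus I_0\subseteq S_p\mid I_0)>\tfrac12 .
$$
Since $\mathbb P(E_i\mid I_0)\le\frac12$, there is an outcome with this $I_0$ in which $B\setminus I_0\subseteq S_p$ and $E_i$ fails. For that outcome, $S=S_p$ and $S'=S_{p+\delta}\setminus\{i\}$ satisfy (13).

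Now (14) gives $m^2\ge dn^2/(136\,b^2)$. Part (b) follows because $136<12^2$.

**Step 4. Proof of part (c).** Let $b=2$, and now set $\varepsilon=(8d)^{-1/4}$. Choose $p$ to minimize $\xi'$ on $[0,1-\varepsilon]$, and put $\mu=\xi'(p)\ge0$. Differentiating with respect to each inclusion probability gives
$$
\mu=\sum_{i\ne j}\mathbb E\big[X_i(S_p\cup\{j\})-X_i(S_p\setminus\{j\})\big], \tag{17}
$$
where the sum is over ordered pairs. Each bracket is a nonnegative integer that does not depend on $U_i$ or $U_j$.

Let $I_0=[n]\setminus S_{1-\varepsilon}$, which is disjoint from $S_p$. Form a graph on $I_0$ by joining $i$ and $j$ when $X_i(S_p\cup\{j\})>X_i(S_p)$. By (11), this relation is symmetric. Let $e$ be the number of edges. We have $\mathbb E|I_0|=\varepsilon n$, and (17) gives $\mathbb E[2e]\le\varepsilon^2\mu$.

Every independent set $I$ of this graph is separated. If $B=\{i,j\}\subseteq I$, take $S=S_p$ and $S'=S_p\cup\{j\}$. If $B\cap I=\{i\}$, take $S=S'=B\setminus\{i\}$.

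Let $I$ be a largest independent set. Turán's theorem gives $|I|\ge|I_0|^2/(|I_0|+2e)$, where the right side is read as $0$ if $I_0$ is empty. By the Cauchy–Schwarz inequality,
$$
\mathbb E|I|\ge\frac{(\varepsilon n)^2}{\varepsilon n+\varepsilon^2\mu}=\frac{n^2}{Y},\qquad Y:=\mu+\frac n\varepsilon .
$$

Apply (12) with $S_{1-\varepsilon}$ first, ordered by its labels, and with $I$ last. Take expectations and use (15). Since $\xi(t)\ge\mu t$ on $[0,1-\varepsilon]$, we obtain
$$
\begin{aligned}
m&\ge\int_0^{1-\varepsilon}\xi(t)\,dt+d\,\mathbb E|I|
\;\ge\;\frac{(1-\varepsilon)^2\mu}2+\frac{dn^2}Y\\
&\ge\frac{(1-\varepsilon)^2Y}2+\frac{dn^2}Y-\frac n{2\varepsilon}
\;\ge\;(1-\varepsilon)\,n\sqrt{2d}-\frac n{2\varepsilon}.
\end{aligned}
$$
The last step is the inequality between the arithmetic and geometric means. For our choice of $\varepsilon$, the right side equals $n\big(\sqrt{2d}-(8d)^{1/4}\big)$. ∎

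### B.4 Proof of Theorem 5.5

Suppose that $bm<nd$. Put $z^\circ=\zeta(\theta^\circ)$ and $w^\circ=\pi(z^\circ)=\bar c^\circ$. For small $u\in(\mathbb R^d)^n$, let $\theta(u)$ be the test problem with
$$
c_i=c_i^\circ+u_i,\qquad r_i=r_i^\circ+\langle u_i,w^\circ\rangle .
$$
By (4), its solution is $w^\circ+\bar u$, while its target changes only to second order:
$$
\tau(\theta(u))=\tau(\theta^\circ)-\tfrac12\|\bar u\|^2. \tag{18}
$$

Let $\mathcal N$ be the row space of the derivative of $u\mapsto\zeta(\theta(u))$ at $0$. Its dimension is at most $m$, so Lemma 5.2(a) gives $\sum_i\dim W_i<nd$. Hence there are an index $i$ and a unit vector $v\perp W_i$. Let $\hat u$ have $v$ in component $i$ and zeros elsewhere.

For every $k$, there is $u^k\in\mathcal N^\perp$ that agrees with $\hat u$ on $B_k$. This is Lemma 5.2(b) if $i\in B_k$, and otherwise we take $u^k=0$. As $\varepsilon\downarrow0$,
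$$
\zeta(\theta(\varepsilon u^k))=z^\circ+o(\varepsilon).
$$
This state is fixed by $T_k$ on the problem $\theta(\varepsilon u^k)$. That problem agrees with $\theta(\varepsilon\hat u)$ on $B_k$, and by (18) their targets differ by $O(\varepsilon^2)$. Thus (7) gives
$$
\|T_k^{\theta(\varepsilon\hat u)}(z^\circ)-z^\circ\|=o(\varepsilon)\qquad\text{for every }k .
$$

Run the method on $\theta(\varepsilon\hat u)$ from $z^0=z^\circ$. As long as the iterates stay near $z^\circ$, inequality (7) gives
$$
\|z^{t+1}-z^\circ\|\le K\|z^t-z^\circ\|+o(\varepsilon).
$$
By induction, for each fixed $t$ we have $\|z^t-z^\circ\|=o(\varepsilon)$, uniformly over the sampled batches.

Every rest state of this problem has readout $w^\circ+\varepsilon v/n$. Hence
$$
\operatorname{dist}(z^0,\mathcal Z^*)\ge\frac{\varepsilon}{n\operatorname{Lip}(\pi)}>0 .
$$
For each fixed $t$, it follows that
$$
\operatorname{dist}(z^t,\mathcal Z^*)\ge(1-o(1))\operatorname{dist}(z^0,\mathcal Z^*)
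$$
for every sequence of batches. Choose $t$ with $C\lambda^t<1$ in Definition 2.2, and let $\varepsilon\downarrow0$. This contradicts linear convergence. Hence $bm\ge nd$, and so $m\ge\lceil nd/b\rceil$. ∎
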